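# A Short Convergence Proof for the Stochastic Compositional Gradient Descent Ascent Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Wang, Luo and Shi proved that the stochastic compositional gradient descent ascent method solves nonconvex-strongly-concave compositional minimax problems with sample complexity $O(\kappa^4/\epsilon^4)$. Their analysis combines five lemmas on squared errors through a four-term Lyapunov function. In this paper, we give a short, self-contained proof of the same theorem with no Lyapunov function. We measure each error sequence in a single root-mean-square norm, where one elementary inequality controls all three tracking errors. The proof covers the whole original range of step sizes and gives smaller noise terms.

## 1 Introduction

Distributionally robust training with a nested loss leads to the compositional minimax problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(g(x),y),\qquad g(x)=\mathbb E_\xi[g(x;\xi)],\quad f(a,y)=\mathbb E_\zeta[f(a,y;\zeta)]. \tag{1}$$

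Here $\mathcal Y$ is convex and compact, and the objective is strongly concave in $y$ but may be nonconvex in $x$. For this problem, [Gao *et al.*, 2021] introduced the stochastic compositional gradient descent ascent (SCGDA) method and established its convergence rate.

The difficulty in the analysis is a feedback loop. SCGDA builds its descent direction $v_t$ from running estimates of $g(x_t)$, $\nabla g(x_t)$ and the maximizer $y^*(x_t)$. Errors in these estimates perturb $v_t$, and $v_t$ in turn moves the three targets. The original proof derives a recursion for each squared error. It then chooses three weights so that the unwanted terms cancel at every iteration.

The theorem, however, concerns only an average over the whole run, so cancellation at every iteration is unnecessary. The root mean square over both time and randomness is a norm, and in this norm the errors can be added by the triangle inequality. Each tracking error is then at most a noise term plus a small multiple of the size of $v$, and the descent inequality absorbs that multiple. Our contributions are the following:

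- We prove Theorem 1 of [Gao *et al.*, 2021] for the same algorithm, step sizes and constants. The proof has no potential function, no weights to choose and no recursion for a squared error.
- We use none of the original lemmas. Beyond elementary facts about norms and smooth or concave functions, we quote only Danskin's formula for $\nabla\Phi$.
- The same argument gives a slightly stronger bound. It holds in root mean square, and its Jacobian-noise term does not involve the condition number.

## 2 Related Works

**Compositional minimax problem** The only earlier proof of Theorem 1 that we know is that of [Gao *et al.*, 2021]. Later papers study other algorithms. [Liu *et al.*, 2023] obtain a faster rate by nested variance reduction under sample-wise smoothness. [Deng *et al.*, 2024] obtain $O(\kappa^4/\epsilon^4)$ with a corrected estimator of the inner function, and [Zhang *et al.*, 2026] study that estimator for problems that are merely concave in $y$. These analyses also work with squared tracking errors, and their theorems do not cover SCGDA.

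**Inexact gradient descent** We follow [Lin *et al.*, 2020] in viewing descent ascent as inexact gradient descent on the value function, with a dual error that only has to be small on average. Our descent inequality is the usual one, and it also opens the proof of [Gao *et al.*, 2021]. Lemma 1 below is standard. Part (a) is the textbook estimate for a projected gradient step [Beck, 2017, Chapter 10], and part (b) is the compositional form of a lemma of [Lin *et al.*, 2020]. We include their proofs.

**Small-gain arguments** Bounding each signal in a feedback loop by the others, and then closing the loop, is the small-gain method of control theory [Zames, 1966]. [Nedić *et al.*, 2017] applied it to distributed optimization. The closest work in method is [Olshevsky and Gharesifard, 2022], which replaces a Lyapunov analysis of actor-critic by a nonlinear small-gain theorem for time-averaged squared errors. Our Lemma 2 is a special case of Young's convolution inequality. We claim no novelty for these tools. Our contribution is to show that, applied to unsquared errors, they reduce the analysis of SCGDA to a few linear inequalities.

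## 3 Stochastic Compositional Gradient Descent Ascent Method

In this section, we recall the method, the assumptions and the theorem of [Gao *et al.*, 2021]. We write $\nabla f=(\nabla_g f,\nabla_y f)$, and $\mathcal P$ for the Euclidean projection onto $\mathcal Y$. An argument $B_{\xi,t}$ or $B_{\zeta,t}$ denotes an average of $B$ fresh, independent, unbiased samples. Matrices carry the Frobenius norm.

---

**Algorithm 1** SCGDA with constant learning rate $\eta$

**Initialization:** $x_1$, $\;y_1=y^*(x_1)$, $\;u_1=g(x_1)$, $\;u_1'=\nabla g(x_1)$, $\;(q_1,w_1)=\nabla f(u_1,y_1)$, $\;v_1=(u_1')^\top q_1$, and parameters $\alpha,\gamma,\lambda,\eta>0$.

**For** $t=1,\dots,T$:

1. $x_{t+1}=x_t-\gamma\eta v_t$.
2. $\tilde y_{t+1}=\mathcal P(y_t+\lambda w_t)$ and $y_{t+1}=(1-\eta)y_t+\eta\tilde y_{t+1}$.
3. $u_{t+1}=(1-\alpha\eta)u_t+\alpha\eta\, g(x_{t+1};B_{\xi,t+1})$.
4. $u'_{t+1}=(1-\alpha\eta)u'_t+\alpha\eta\,\nabla g(x_{t+1};B_{\xi,t+1})$.
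5. $(q_{t+1},w_{t+1})=\nabla f(u_{t+1},y_{t+1};B_{\zeta,t+1})$ and $v_{t+1}=(u'_{t+1})^\top q_{t+1}$.

---

The following assumptions hold for all $x\in\mathcal X$, $a\in\mathcal A$ and $b,b'\in\mathcal Y$, where $\mathcal A$ is the domain of the first argument of $f$.

**Assumption 1.** *(Smoothness) $\nabla f$ is $L$-Lipschitz on $\mathcal A\times\mathcal Y$, and $\nabla g$ is $L_g$-Lipschitz on $\mathcal X$.*

**Assumption 2.** *(Bounded gradient) $\mathbb E\|\nabla g(x;\xi)\|^2\le C_g^2$ and $\mathbb E\|\nabla f(a,b;\zeta)\|^2\le C_f^2$.*

**Assumption 3.** *(Bounded variance) The estimators $\nabla f(a,b;\zeta)$, $\nabla g(x;\xi)$ and $g(x;\xi)$ have mean squared errors at most $\sigma_f^2$, $\sigma_{g'}^2$ and $\sigma_g^2$, respectively.*

**Assumption 4.** *(Strong concavity) For some $\mu>0$,*
$$f(a,b')\le f(a,b)+\langle\nabla_y f(a,b),b'-b\rangle-\tfrac\mu2\|b'-b\|^2 .$$

Let $\Phi(x)=\max_{y\in\mathcal Y}f(g(x),y)$, let $y^*(x)$ be the maximizer, and let $\Phi_*$ be the minimum value of $\Phi$. Put

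$$\kappa=L/\mu,\qquad L_\Phi=2C_g^2L\kappa+C_fL_g,\qquad S=\sqrt{1+3C_g^2},\qquad \Delta=\Phi(x_1)-\Phi_* .$$

We make explicit three conventions that the original analysis also relies on, and we correct one misprint.

- The update of $x$ has no projection, so $\mathcal X$ is a convex set containing the iterates. Both examples in the original paper have $\mathcal X=\mathbb R^d$.
- The algorithm evaluates $\nabla f$ at $u_t$, so $\mathcal A$ contains these points as well as $g(\mathcal X)$. The functions $f$ and $g$ are continuously differentiable near their domains.
- We have $\kappa\ge1$, which is automatic unless $\mathcal Y$ is a single point.
- The printed formula for $v_1$ has $w_1$ in place of $q_1$, which in general has the wrong dimension. We use the same formula as for every later $v_t$.

**Theorem 1** ([Gao *et al.*, 2021]). *Let Assumptions 1–4 hold, and run Algorithm 1 with $\alpha=3$, $\eta\le\min\{\frac1{24},\frac1{2\gamma L_\Phi}\}$, $\lambda<\frac1{6L}$ and*

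$$\gamma<\Big(\frac{10SC_g\kappa^2}{\lambda}+10SC_g\kappa L+6\kappa L_gC_f\Big)^{-1}. \tag{2}$$

*Then*

$$\begin{aligned}
\frac1T\sum_{t=1}^T\mathbb E\big[\|\nabla\Phi(x_t)\|&+L\|y^*(x_t)-y_t\|\big]
\le 2\sqrt{\frac{\Delta}{\gamma\eta T}}+\frac{2\sqrt3\,C_g\sigma_f}{\sqrt B}+\frac{2\sqrt3\,C_f\sigma_{g'}}{\sqrt B}\\
&+\frac{5\sqrt{2(1+2C_g^2)}\,\kappa\sigma_f}{\sqrt B}+\frac{5\sqrt{2(1+3C_g^2)}\,\kappa L\sigma_g}{\sqrt B}+\frac{6\kappa C_f\sigma_{g'}}{\sqrt B}.
\end{aligned} \tag{3}$$

With the other problem constants fixed, one may take $\gamma\eta=\Theta(\kappa^{-2})$. Then $B=T=O(\kappa^2/\epsilon^2)$ makes the right side at most $\epsilon$, and the iterations use $O(\kappa^4/\epsilon^4)$ samples.

## 4 Convergence Analysis

We begin with two standard facts about the maximization subproblem. By Jensen's inequality and Assumption 2, $\|\nabla g\|\le C_g$ and $\|\nabla f\|\le C_f$. In particular, $g$ is $C_g$-Lipschitz.

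**Lemma 1.** *Let Assumptions 1, 2 and 4 hold, and let $0<\lambda\le1/L$.*

*(a) For all $x\in\mathcal X$ and $y\in\mathcal Y$,*
$$\big\|\mathcal P\big(y+\lambda\nabla_yf(g(x),y)\big)-y^*(x)\big\|\le\big(1-\tfrac{\lambda\mu}2\big)\|y-y^*(x)\| .$$

*(b) The map $y^*$ is $\kappa C_g$-Lipschitz. Moreover, $\nabla\Phi(x)=\nabla g(x)^\top\nabla_gf(g(x),y^*(x))$, and $\nabla\Phi$ is $L_\Phi$-Lipschitz.*

*Proof.* Write $\varphi=f(g(x),\cdot)$ and $y^*=y^*(x)$.

(a) The projected point $z$ maximizes over $\mathcal Y$ the $\frac1\lambda$-strongly concave function
$$m(b)=\varphi(y)+\langle\nabla\varphi(y),b-y\rangle-\tfrac1{2\lambda}\|b-y\|^2 .$$
Since $\lambda\le1/L$, we have $m(z)\le\varphi(z)\le\varphi(y^*)$. Using Assumption 4 in the last step,
$$\tfrac1{2\lambda}\|z-y^*\|^2\le m(z)-m(y^*)\le\varphi(y^*)-m(y^*)\le\tfrac{1-\lambda\mu}{2\lambda}\|y-y^*\|^2 .$$
Finally, $\sqrt{1-\lambda\mu}\le1-\lambda\mu/2$.

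(b) Let $\psi=f(g(x'),\cdot)$, $y'=y^*(x')$ and $h=y^*-y'$. Optimality gives $\langle\nabla\varphi(y^*),h\rangle\ge0\ge\langle\nabla\psi(y'),h\rangle$. Hence, by strong concavity,
$$\mu\|h\|^2\le\langle\nabla\varphi(y')-\nabla\varphi(y^*),h\rangle\le\langle\nabla\varphi(y')-\nabla\psi(y'),h\rangle\le LC_g\|x-x'\|\,\|h\| .$$
Danskin's theorem [Danskin, 1967] states that if $F$ and $\nabla_xF$ are continuous, $\mathcal Y$ is compact and $F(x,\cdot)$ has a unique maximizer $y^*$, then $\max_{y\in\mathcal Y}F(\cdot,y)$ has gradient $\nabla_xF(x,y^*)$ at $x$. This gives the formula for $\nabla\Phi$. By that formula, $\nabla\Phi$ has Lipschitz constant at most $L_gC_f+C_gL(C_g+\kappa C_g)\le L_\Phi$. □

For a sequence $z=(z_t)$ of random scalars, vectors or matrices, define

$$\|z\|_T=\Big(\frac1T\sum_{t=1}^T\mathbb E\|z_t\|^2\Big)^{1/2}.$$

This is an $L^2$ norm, so it satisfies the triangle inequality whatever the dependence between the sequences. The next lemma handles all three tracking errors.

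**Lemma 2.** *Let $0<\rho\le1$. If $z_1=0$ and $\|z_{t+1}\|\le(1-\rho)\|z_t\|+b_t$ for $t=1,\dots,T$, then $\|z\|_T\le\|b\|_T/\rho$.*

*Proof.* We may assume $\|b\|_T<\infty$, and then $\|z\|_T<\infty$ by induction on $t$. Since $z_1=0$, shifting the index cannot decrease the norm. Thus $\|z\|_T\le\|(z_{t+1})_t\|_T\le(1-\rho)\|z\|_T+\|b\|_T$. □

*Proof of Theorem 1.* Let $V=\|v\|_T$ and $G=\|(\nabla\Phi(x_t))_t\|_T$. Define the errors

$$e_t=u_t-g(x_t),\quad e'_t=u'_t-\nabla g(x_t),\quad d_t=y_t-y^*(x_t),\quad \delta_t=(q_t,w_t)-\nabla f(g(x_t),y_t),$$

all of which vanish at $t=1$. Conditionally on everything drawn before $B_{\zeta,t}$, the second moment of $q_t$ is at most $C_f^2$. Also, $u'_t$ is a convex combination of matrices with second moments at most $C_g^2$. Hence $V\le C_fC_g<\infty$. From Eq. (2) we use only

$$\gamma C_g\Big(\frac{\kappa^2}\lambda+\kappa L\Big)\le\frac1{10S},\qquad \gamma C_fL_g\le\frac16 . \tag{4}$$

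**The tracking errors.** The update of $u_t$ reads
$$e_{t+1}=(1-3\eta)\big(e_t+g(x_t)-g(x_{t+1})\big)+3\eta\big(g(x_{t+1};B_{\xi,t+1})-g(x_{t+1})\big),$$
and the same identity holds for $e'$ with $\nabla g$ in place of $g$. Since $\|x_{t+1}-x_t\|=\gamma\eta\|v_t\|$, Lemma 2 with $\rho=3\eta$ gives

$$\|e\|_T\le\frac{\sigma_g}{\sqrt B}+\frac{\gamma C_g}3V,\qquad \|e'\|_T\le\frac{\sigma_{g'}}{\sqrt B}+\frac{\gamma L_g}3V. \tag{5}$$

The update of $y_t$ reads
$$d_{t+1}=(1-\eta)d_t+\eta\big(\tilde y_{t+1}-y^*(x_t)\big)+\big(y^*(x_t)-y^*(x_{t+1})\big).$$
Because $\mathcal P$ is nonexpansive, Lemma 1 yields
$$\|d_{t+1}\|\le\big(1-\tfrac{\eta\lambda\mu}2\big)\|d_t\|+\eta\lambda\|\delta_t\|+\gamma\eta\kappa C_g\|v_t\| .$$
Lemma 2 with $\rho=\eta\lambda\mu/2$ now gives

$$L\|d\|_T\le2Q,\qquad\text{where}\quad Q=\kappa\|\delta\|_T+\frac{\gamma\kappa^2C_g}{\lambda}V . \tag{6}$$

By Assumptions 1 and 3, $\|\delta\|_T\le\sigma_f/\sqrt B+L\|e\|_T$. Eqs. (4) and (5) therefore give

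$$\|\delta\|_T\le Q\le\frac{\kappa(\sigma_f+L\sigma_g)}{\sqrt B}+\frac V{10S}. \tag{7}$$

**The error of the descent direction.** By Lemma 1(b), the error $r_t=v_t-\nabla\Phi(x_t)$ equals
$$(e'_t)^\top q_t+\nabla g(x_t)^\top\big(q_t-\nabla_gf(g(x_t),y^*(x_t))\big).$$
The last bracket has norm at most $\|\delta_t\|+L\|d_t\|$, and $e'_t$ is determined before $B_{\zeta,t}$ is drawn. So, by Eqs. (4)–(7),

$$\|r\|_T\le C_f\|e'\|_T+3C_gQ\le\frac{C_f\sigma_{g'}}{\sqrt B}+\frac V{18}+3C_gQ. \tag{8}$$

**Descent.** Since $\Phi$ is $L_\Phi$-smooth and $\gamma\eta L_\Phi\le\frac12$,
$$\begin{aligned}\Phi(x_{t+1})-\Phi(x_t)&\le-\gamma\eta\langle\nabla\Phi(x_t),v_t\rangle+\tfrac{\gamma\eta}4\|v_t\|^2\\&=\tfrac{\gamma\eta}2\big(\|r_t\|^2-\|\nabla\Phi(x_t)\|^2-\tfrac12\|v_t\|^2\big).\end{aligned}$$
Summing over $t$ and taking expectations, we get $G^2+\frac12V^2\le\frac{2\Delta}{\gamma\eta T}+\|r\|_T^2$. Hence

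$$G+\frac V{\sqrt2}\le\sqrt{2G^2+V^2}\le2\sqrt{\frac\Delta{\gamma\eta T}}+\sqrt2\,\|r\|_T. \tag{9}$$

Add Eq. (6) to Eq. (9) and insert Eq. (8). The coefficient of $Q$ is $2+3\sqrt2\,C_g$, which is at most $\sqrt{10}\,S$ by the Cauchy–Schwarz inequality. After inserting Eq. (7), the coefficient of $V$ on the right is
$$\frac{\sqrt2}{18}+\frac1{\sqrt{10}}<0.4<\frac1{\sqrt2}.$$
Since $V$ is finite, the terms in $V$ can be dropped from both sides. This leaves

$$G+L\|d\|_T\le2\sqrt{\frac\Delta{\gamma\eta T}}+\frac{\sqrt2\,C_f\sigma_{g'}+\sqrt{10(1+3C_g^2)}\;\kappa(\sigma_f+L\sigma_g)}{\sqrt B}. \tag{10}$$

A mean is at most the corresponding root mean square, so the left side of Eq. (3) is at most $G+L\|d\|_T$. The right side of Eq. (10) is at most that of Eq. (3), term by term, because $\sqrt2\le2\sqrt3$ and $10(1+3C_g^2)\le50(1+2C_g^2)\le50(1+3C_g^2)$. □

The conditions $\eta\le\frac1{24}$ and $\lambda<\frac1{6L}$ were used only through $\eta\le\frac13$ and $\lambda\le\frac1L$. Thus the stronger bound in Eq. (10) holds on this larger range, with the other conditions unchanged.

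## 5 Conclusions

We gave a short proof of the convergence theorem for SCGDA under its original step-size conditions. In the root-mean-square norm of the whole run, one lemma bounds all three tracking errors, and one comparison of coefficients replaces the Lyapunov function. The sample complexity remains $O(\kappa^4/\epsilon^4)$, while the noise terms become smaller.

## References

[Beck, 2017] Amir Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[Danskin, 1967] John M. Danskin. *The Theory of Max-Min and its Application to Weapons Allocation Problems*. Springer, 1967.

[Deng *et al.*, 2024] Yuyang Deng, Fuli Qiao, and Mehrdad Mahdavi. Stochastic compositional minimax optimization with provable convergence guarantees. *arXiv preprint arXiv:2408.12505*, 2024.

[Gao *et al.*, 2021] Hongchang Gao, Xiaoqian Wang, Lei Luo, and Xinghua Shi. On the convergence of stochastic compositional gradient descent ascent method. In *International Joint Conference on Artificial Intelligence*, pages 2389–2395, 2021.

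[Lin *et al.*, 2020] Tianyi Lin, Chi Jin, and Michael I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. In *International Conference on Machine Learning*, pages 6083–6093, 2020.

[Liu *et al.*, 2023] Jin Liu, Xiaokang Pan, Junwen Duan, Hongdong Li, Youqi Li, and Zhe Qu. Faster stochastic variance reduction methods for compositional minimax optimization. *arXiv preprint arXiv:2308.09604*, 2023.

[Nedić *et al.*, 2017] Angelia Nedić, Alex Olshevsky, and Wei Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 27(4):2597–2633, 2017.

[Olshevsky and Gharesifard, 2022] Alex Olshevsky and Bahman Gharesifard. A small gain analysis of single timescale actor critic. *arXiv preprint arXiv:2203.02591*, 2022.

[Zames, 1966] George Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Transactions on Automatic Control*, 11(2):228–238, 1966.

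[Zhang *et al.*, 2026] Mengyao Zhang, Jia Wu, and Shiqi Zheng. Component complexity of proximal descent-ascent for stochastic compositional minimax optimization. *arXiv preprint arXiv:2612.50714*, 2026.
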